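# A short convergence proof for the inductive Thompson mean of positive definite matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mostajeran, Da Costa, Van Goffrier, and Sepulchre defined a mean of symmetric positive definite (SPD) matrices by moving along Thompson geodesics towards each data point in turn. They proved that this iteration converges, from every starting point, to the unique solution of a nonlinear matrix equation. We give a short and elementary proof of their theorem. The coefficients of the data in the equation are increasing functions of the unknown, and so define a map that strictly decreases Hilbert's projective distance. The normalized iterates are asymptotically averages of the values of this map, which forces their set of limit points to have diameter zero. A Cesàro average then determines the scale. The proof needs no fixed point theorem, no comparison inequality for geodesics, and no Lipschitz estimates.

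## 1. Introduction

Averaging SPD matrices is a basic task wherever covariance data are processed, for instance in diffusion tensor imaging [14]. An inductive mean performs this task with geodesics alone: at step $i$, the current estimate moves a fraction $1/(i+1)$ of the way towards a data point. In the affine-invariant Riemannian geometry, the limit is the barycenter of the data. This was proved by Sturm [15] for random sampling and by Holbrook [3] for cyclic sampling. See [7] for cyclic sampling in Hadamard spaces and [5] for related iterations associated with flows that contract the Thompson metric.

Mostajeran, Da Costa, Van Goffrier, and Sepulchre [10] replaced the Riemannian geodesic with a Thompson geodesic due to Nussbaum [12]. Each step then requires only two extreme generalized eigenvalues, and the mean lies in the linear span of the data. Their main theorem [10, §4.3] states that the cyclic iteration converges and characterizes its limit by an equation.

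To our knowledge, the original proof is the only one available; the later account [11] refers back to it. That proof constructs a candidate limit with Brouwer's theorem. It uses Lipschitz estimates and an expansion of a composition of geodesic steps to show that the $p$th cycle moves the candidate by $O(p^{-2})$. It then controls the accumulated errors with a metric inequality of Nussbaum and Walsh [13], and treats the scale by a further geometric estimate. The proof below uses only Rayleigh quotients, compactness, and elementary calculus.

### 1.1. Hilbert geometry

Let $\mathbb S^n_{++}$ be the set of real $n\times n$ SPD matrices, and write $X\le Y$ when $Y-X$ is positive semidefinite. The extreme generalized eigenvalues of a pair $X,Y\in\mathbb S^n_{++}$ are

$$
\alpha=\lambda_{\min}(YX^{-1})=\min_{u\ne0}\frac{u^TYu}{u^TXu},\qquad
\beta=\lambda_{\max}(YX^{-1})=\max_{u\ne0}\frac{u^TYu}{u^TXu}. \tag{1.1}
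$$

They are the best constants in $\alpha X\le Y\le\beta X$, and they depend continuously on $(X,Y)$. Hilbert's projective distance is $d_H(X,Y)=\log(\beta/\alpha)$. It is unchanged by positive scaling of either argument, and vanishes exactly when $X$ and $Y$ are proportional. By (1.1),

$$
e^{d_H(X,Y)}=\max_{u,v\ne0}\frac{\rho_{uv}(Y)}{\rho_{uv}(X)},
\qquad\text{where}\quad \rho_{uv}(X)=\frac{u^TXu}{v^TXv}. \tag{1.2}
$$

### 1.2. Paper organization and contributions

Section 2 derives the properties of the geodesic that we need from one integral formula. Section 3 proves convergence of the directions of the iterates (Proposition 3.4), convergence of their scales (Proposition 3.5), and finally the full theorem (Theorem 3.6).

Several ingredients come from [10]: the separation of direction and scale, the grouping of steps into cycles, the scaling identities, and the formula for the limiting scale. Our map $F$ also appears there, in normalized form, as the map to which Brouwer's theorem is applied. Our contribution is to observe that $F$ preserves order and strictly decreases $d_H$, and to deduce convergence from this by averaging. Existence of a solution then follows from convergence.

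The general ideas behind these steps are known. Order-preserving homogeneous maps are nonexpansive for $d_H$ [6]. Comparing the limit points of averages with those of the averaged terms goes back to Knopp's core theorem [4] and, for fixed point iterations, to Mann [9]. Lins [8, proof of Theorem 3.1] tests a diametral pair of limit points against a positive functional to study Krasnoselskii iteration in the Thompson metric, and we use a similar device. No result of these works is assumed in the proof.

## 2. Geodesics

With $\alpha,\beta$ as in (1.1), the Thompson geodesic of [10, 12] is

$$
X*_tY=\varphi_{\alpha\beta}(t)\,Y+\psi_{\alpha\beta}(t)\,X,\qquad
\varphi_{\alpha\beta}(t)=\frac{\beta^t-\alpha^t}{\beta-\alpha},\quad
\psi_{\alpha\beta}(t)=\frac{\beta\alpha^t-\alpha\beta^t}{\beta-\alpha}.
$$

When $\alpha=\beta$, the coefficients are $t\alpha^{t-1}$ and $(1-t)\alpha^t$, respectively. In both cases,

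$$
\varphi_{\alpha\beta}(t)=t\int_0^1\big((1-s)\alpha+s\beta\big)^{t-1}\,ds,\qquad
\psi_{\alpha\beta}(t)=\alpha^t-\alpha\,\varphi_{\alpha\beta}(t). \tag{2.1}
$$

Fix $Y_1,\dots,Y_k\in\mathbb S^n_{++}$. Following [10], let $\varphi^j_X,\psi^j_X$ be the coefficients for the pair $(X,Y_j)$, and let $m^j_X,o^j_X$ be their respective derivatives at $t=0$. From (2.1),

$$
m^j_X=\int_0^1\frac{ds}{(1-s)\alpha+s\beta},\qquad
o^j_X=\log\alpha-\alpha\,m^j_X. \tag{2.2}
$$

The first expression is the classical integral for the reciprocal of the logarithmic mean [2]. Both $m^j_X$ and $o^j_X$ are continuous in $X$, and $m^j_X>0$.

**Lemma 2.1 (Geodesic coefficients).** *Let $X,Z\in\mathbb S^n_{++}$, $c>0$, and $0<t<1$.*

1. *Positivity: $\varphi^j_X(t)>0$ and $\psi^j_X(t)>0$.*
2. *Scaling: $(cX)*_tY_j=c^{1-t}(X*_tY_j)$, $\;m^j_{cX}=c\,m^j_X$, and $o^j_{cX}=o^j_X-\log c$.*
3. *Monotonicity: if $X\le Z$, then $m^j_X\le m^j_Z$.*
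4. *Expansion: $\varphi^j_X(t)=t\,m^j_X+O(t^2)$ and $\psi^j_X(t)=1+t\,o^j_X+O(t^2)$, uniformly for $X$ in a compact subset of $\mathbb S^n_{++}$.*

*Proof.* 1. By (2.1), $0<\varphi^j_X(t)\le t\alpha^{t-1}$, so $\psi^j_X(t)\ge(1-t)\alpha^t>0$.

2. Replacing $X$ by $cX$ divides $\alpha$ and $\beta$ by $c$. In (2.1), this multiplies $\varphi$ by $c^{1-t}$ and $\psi$ by $c^{-t}$. The other two identities follow from (2.2).

3. By (1.1), replacing $X$ by $Z$ increases neither $\alpha$ nor $\beta$. Hence it does not decrease the integrand in (2.2).

4. The expressions (2.1) are smooth in $(\alpha,\beta,t)\in(0,\infty)^2\times\mathbb R$, and $(\alpha,\beta)$ stays in a compact subset of $(0,\infty)^2$. Apply Taylor's theorem in $t$. ∎

## 3. Inductive mean of SPD matrices

From now on, the index $j$ in $Y_j,\varphi^j,\psi^j,m^j,o^j$ is read modulo $k$. The iteration of [10] starts at an arbitrary $X_1\in\mathbb S^n_{++}$ and sets

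$$
X_{i+1}=X_i*_{t_i}Y_i,\qquad t_i=\frac1{i+1},\qquad i\ge1. \tag{3.1}
$$

It stays in $\mathbb S^n_{++}$ by Lemma 2.1(1). We write $\hat X=X/\operatorname{tr}X$ and study the directions $\hat X_i$ through the continuous map

$$
F:\mathbb S^n_{++}\to\mathbb S^n_{++},\qquad F(X)=\sum_{j=1}^k m^j_X\,Y_j .
$$

We call $X\in\mathbb S^n_{++}$ an *eigenvector* of $F$ if $F(X)=\mu X$ for a scalar $\mu$, which is then positive.

### 3.1. Mathematical preliminaries

**Lemma 3.1 (Hilbert contractivity of $F$).** *If $X,Z\in\mathbb S^n_{++}$ are not proportional, then $d_H(F(X),F(Z))<d_H(X,Z)$.*

*Proof.* Let $a<b$ be the best constants in $aX\le Z\le bX$. By scaling and monotonicity,

$$
a\,m^j_X\le m^j_Z\le b\,m^j_X\qquad(1\le j\le k). \tag{3.2}
$$

Thus $F(Z)-aF(X)$ and $bF(X)-F(Z)$ are nonnegative combinations of the $Y_j$, so each is either zero or positive definite. Their sum is $(b-a)F(X)\neq0$, so at least one is positive definite. Hence $aF(X)\le F(Z)\le bF(X)$, and at least one of the constants $a,b$ can be strictly improved. ∎

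We will use the following form of the Stolz–Cesàro theorem twice.

**Lemma 3.2 (Stolz–Cesàro).** *Let $(a_i)$ and $(b_i)$ be real sequences with $0<b_i<b_{i+k}$ and $b_i\to\infty$. Then*

$$
\liminf_{i\to\infty}\frac{a_{i+k}-a_i}{b_{i+k}-b_i}\le\liminf_{i\to\infty}\frac{a_i}{b_i}
\le\limsup_{i\to\infty}\frac{a_i}{b_i}\le\limsup_{i\to\infty}\frac{a_{i+k}-a_i}{b_{i+k}-b_i}.
$$

*Proof.* If a real number $L$ exceeds the rightmost quantity, then $a_{i+k}-Lb_{i+k}\le a_i-Lb_i$ for all large $i$. So $a_i-Lb_i$ is bounded above, and division by $b_i$ gives $\limsup a_i/b_i\le L$. For the leftmost inequality, replace $a_i$ by $-a_i$. ∎

The next lemma rescales the iterates so that each cycle adds, to leading order, a multiple of $F(\hat X_i)$.

**Lemma 3.3 (Increment over a cycle).** *The $\hat X_i$ lie in a compact set $\mathcal C\subset\mathbb S^n_{++}$. There are positive numbers $w_i\to\infty$ such that the matrices $W_i=w_i\hat X_i$ have positive definite increments and satisfy*

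$$
\frac{i}{w_i}\,(W_{i+k}-W_i)-F(\hat X_i)\to0. \tag{3.3}
$$

*Proof.* Put $r_i=\varphi^i_{\hat X_i}(t_i)/\psi^i_{\hat X_i}(t_i)>0$. By scaling, $X_{i+1}$ is a positive multiple of $\hat X_i+r_iY_i$, so

$$
\hat X_{i+1}=\frac{\hat X_i+r_iY_i}{1+r_i\operatorname{tr}Y_i}. \tag{3.4}
$$

This is a convex combination of $\hat X_i$ and $\hat Y_i$. We may therefore take $\mathcal C=\operatorname{conv}\{\hat X_1,\hat Y_1,\dots,\hat Y_k\}$. With $w_1=1$ and $w_{i+1}=w_i(1+r_i\operatorname{tr}Y_i)$, equation (3.4) becomes

$$
W_{i+1}=W_i+w_ir_iY_i. \tag{3.5}
$$

On $\mathcal C$, the functions $m^j$ are uniformly continuous and lie between two positive constants. Lemma 2.1(4) gives $i\,r_i=m^i_{\hat X_i}+O(1/i)$. Hence $r_i\to0$ and $\sum_i r_i=\infty$, which imply

$$
\hat X_{i+1}-\hat X_i\to0,\qquad w_{i+1}/w_i\to1,\qquad w_i\to\infty .
$$

By (3.5),

$$
\frac{i}{w_i}\,(W_{i+k}-W_i)=\sum_{l=i}^{i+k-1}\frac{i\,w_l}{l\,w_i}\,(l\,r_l)\,Y_l .
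$$

In each of these $k$ terms, $i\,w_l/(l\,w_i)\to1$ and $l\,r_l-m^l_{\hat X_i}\to0$ as $i\to\infty$. Since $l$ runs once through the residues modulo $k$, we obtain (3.3). ∎

### 3.2. Hilbert projective convergence

**Proposition 3.4 (Hilbert convergence).** *The map $F$ has exactly one eigenvector $U$ of trace one, and $\hat X_i\to U$.*

*Proof.* Let $\Omega\subset\mathcal C$ be the set of limit points of $(\hat X_i)$. It is nonempty and compact.

Fix $u,v\ne0$ and write $\rho=\rho_{uv}$. By Lemma 3.3, the sequences $a_i=u^TW_iu$ and $b_i=v^TW_iv$ satisfy the hypotheses of Lemma 3.2. Since $F(\mathcal C)$ is a compact subset of $\mathbb S^n_{++}$, it follows from (3.3) that

$$
\frac{a_{i+k}-a_i}{b_{i+k}-b_i}-\rho(F(\hat X_i))\to0,
\qquad\text{while}\qquad \frac{a_i}{b_i}=\rho(\hat X_i).
$$

The lower and upper limits of a continuous function along $(\hat X_i)$ are its minimum and maximum on $\Omega$. Lemma 3.2 therefore gives

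$$
\min_\Omega\,\rho\circ F\;\le\;\min_\Omega\rho\;\le\;\max_\Omega\rho\;\le\;\max_\Omega\,\rho\circ F. \tag{3.6}
$$

Suppose that $\Omega$ has $d_H$-diameter $D>0$, attained at $X,Z\in\Omega$. By (1.2), we can choose $u,v$ with $\rho(Z)/\rho(X)=e^D$. By (3.6), there are $X',Z'\in\Omega$ with $\rho(F(X'))\le\rho(X)$ and $\rho(F(Z'))\ge\rho(Z)$. These two points are distinct and have trace one, so they are not proportional. Now (1.2) and Lemma 3.1 give the contradiction

$$
D\le d_H(F(X'),F(Z'))<d_H(X',Z')\le D .
$$

Thus $\Omega$ consists of a single point $U$, and $\hat X_i\to U$. Now (3.6) says that $\rho_{uv}(F(U))=\rho_{uv}(U)$ for all $u,v\neq0$. By (1.2), $d_H(U,F(U))=0$, so $U$ is an eigenvector. Any eigenvector $V$ of trace one satisfies $d_H(F(U),F(V))=d_H(U,V)$, and hence equals $U$ by Lemma 3.1. ∎

### 3.3. Convergence

Write $F(U)=\mu U$, so that $\mu=\sum_j m^j_U\operatorname{tr}Y_j$, and define $c^*>0$ by

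$$
k\log c^*=\mu+\sum_{j=1}^k o^j_U. \tag{3.7}
$$

**Proposition 3.5 (Radial convergence).** *The traces $c_i=\operatorname{tr}X_i$ converge to $c^*$.*

*Proof.* By scaling, $X_{i+1}=c_i^{\,i/(i+1)}(\hat X_i*_{t_i}Y_i)$. Take traces and then logarithms, and apply Lemma 2.1(4) on $\mathcal C$:

$$
\begin{aligned}
(i+1)\log c_{i+1}-i\log c_i
&=\frac1{t_i}\log\Big(\varphi^i_{\hat X_i}(t_i)\operatorname{tr}Y_i+\psi^i_{\hat X_i}(t_i)\Big)\\
&=m^i_{\hat X_i}\operatorname{tr}Y_i+o^i_{\hat X_i}+O(1/i).
\end{aligned}
$$

Adding $k$ consecutive instances and using $\hat X_i\to U$, we find

$$
(i+k)\log c_{i+k}-i\log c_i\to k\log c^*.
$$

Lemma 3.2 with $a_i=i\log c_i$ and $b_i=i$ gives $\log c_i\to\log c^*$. ∎

The two propositions yield the main theorem of [10].

**Theorem 3.6 (Convergence).** *Let $Y_1,\dots,Y_k\in\mathbb S^n_{++}$. The equation*

$$
\sum_{j=1}^k m^j_X\,Y_j+\sum_{j=1}^k o^j_X\,X=0 \tag{3.8}
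$$

*has exactly one solution $X^*$ in $\mathbb S^n_{++}$. For every $X_1\in\mathbb S^n_{++}$, the sequence (3.1) converges to $X^*$. In particular, the limit depends neither on $X_1$ nor on the order of the $Y_j$.*

*Proof.* By Propositions 3.4 and 3.5, $X_i=c_i\hat X_i\to c^*U$.

Write an arbitrary $X\in\mathbb S^n_{++}$ as $cV$, with $c>0$ and $\operatorname{tr}V=1$. By scaling, (3.8) is equivalent to

$$
F(V)=\Big(k\log c-\sum_{j=1}^k o^j_V\Big)V .
$$

By Proposition 3.4 and (3.7), this holds if and only if $V=U$ and $c=c^*$. So $X^*=c^*U$ is the unique solution. Finally, (3.8) does not involve $X_1$ and is unchanged when the $Y_j$ are permuted. ∎

**Remark 3.7 (Other cones).** The same proof works in the interior of any closed, pointed, convex cone with nonempty interior in a finite-dimensional real space. Replace the forms $X\mapsto u^TXu$ in (1.1) and (1.2) by the nonzero functionals of the dual cone, and replace the trace by one fixed such functional. This gives the extensions of the convergence theorem to Hermitian matrices and to general cones that are noted in [10], without using the local Lipschitz assumption made there.

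**Remark 3.8 (Computing the limit).** The limit can also be found by iterating $F$. By (3.2), the map $X\mapsto(m^1_X,\dots,m^k_X)$ into the positive orthant is nonexpansive for the Hilbert metrics. By (1.2), the linear map $z\mapsto\sum_jz_jY_j$ sends the nonzero nonnegative vectors to a set of $d_H$-diameter $\Delta=\max_{j,l}d_H(Y_j,Y_l)$. Birkhoff's theorem [1, 6] states that a positive linear map whose image has projective diameter $\Delta<\infty$ multiplies Hilbert distances by at most $\tanh(\Delta/4)$. Hence

$$
d_H(F^p(X),U)\le\tanh(\Delta/4)^p\,d_H(X,U)\qquad(p\ge1).
$$

The normalized iterates of $F$ thus approach $U$ geometrically, and (3.7) recovers the scale.

## 4. Conclusions

Convergence of the inductive Thompson mean follows from the fact that the coefficients $m^j_X$ are homogeneous and increasing in $X$. This makes $F$ strictly decrease Hilbert's projective distance. One application of the Stolz–Cesàro theorem then shows that the directions of the iterates converge to the unique eigenvector of $F$ of trace one, and a second gives the scale. Existence and uniqueness of the solution of (3.8) come out of the same argument.
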